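# One Short Segment Determines the Tree: Rigidity of the Orlicz–Sobolev IPM

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much of a metric tree is visible to the generalized Sobolev IPM (GSI) of Le, Nguyen, Hino and Fukumizu when the measures being compared lie on one short segment. The $L^p$ Sobolev IPM and the Musielak regularization of GSI each see the rest of the tree through two numbers. We prove that GSI itself sees all of it. Take any non-quadratic real-analytic $N$-function with positive second derivative, such as $e^t-t-1$ or $e^{t^2}-1$. Then the distances between measures on an arbitrarily short segment determine the whole tree, its edge lengths, its root and the $N$-function. No genericity of the lengths is assumed. The statement fails for quadratic $N$-functions and for graphs with cycles. It implies that no continuous preprocessing can compress a branch with $n$ edges into fewer than $n$ numbers without changing GSI, even if the branch carries no mass. The main step is a uniqueness theorem of independent interest: a nonlinear Dirichlet-to-Neumann map at a single vertex determines an arbitrary metric tree. The corresponding linear statement is false.

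## 1 Introduction

An integral probability metric (IPM) compares two probability measures by the largest gap between their integrals over a class of critic functions [16]. Several IPM with Sobolev-type critics have been developed for measures on a graph, including Sobolev transport [13], its Orlicz version, called generalized Sobolev transport (GST) [10], and the Sobolev IPM [11]. Le, Nguyen, Hino and Fukumizu [12] introduced the generalized Sobolev IPM (GSI), whose critics lie in the unit ball of an Orlicz–Sobolev norm. For computation, they replace this norm by a weighted norm of the derivative. The result is the Musielak regularization, GSI-M.

GSI-M is fast partly because it ignores most of the graph. A branch that carries no mass enters only through its total length. One might hope that the exact GSI can also summarize such a branch by a few numbers, as the exact $L^p$ Sobolev IPM can. However, GSI combines two features that its predecessors have only separately. It has a zero-order term, through which empty branches matter, and its cost is not homogeneous. This suggests the following question.

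> *How much of the graph does GSI see beyond the supports of the measures?*

We show that on a tree it sees everything, for both of the principal $N$-functions in the experiments of [12], and in fact for every regular $N$-function except the quadratic ones.

**Contribution.**

- We prove that GSI, restricted to measures on any segment inside an edge, determines the rooted metric tree and the $N$-function.
- We prove that the nonlinear response at one vertex determines an arbitrary finite metric tree. The classical linear theorems for arbitrary lengths use all leaves, or all but one.
- We show that neither quadratic $N$-functions nor cycles can be allowed, and we deduce an optimal lower bound for exact compression of empty branches.

**Organization.** Notation is fixed in §2. The two main theorems are stated in §3, where we also discuss related work. Their sharpness and consequences are treated in §4, and §5 concludes. Appendix A states the auxiliary results and Appendix B contains the proofs.

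## 2 Backgrounds and Notations

**Tree.** Let $\mathbb G$ be a finite metric tree, including the points on its edges, with length measure $\lambda$ and root $z_0$. Vertices of degree two are ignored. Integrals are taken against $\lambda$ unless another measure is shown. A *critic* is an absolutely continuous function $f:\mathbb G\to\mathbb R$ with $f(z_0)=0$.

We take $z_0$ to be a leaf. This is no restriction for GSI between measures in one branch at the root, because a critic can be set to zero on the other branches.

**Regular $N$-functions.** An $N$-function is a strictly increasing convex function $\Phi:[0,\infty)\to[0,\infty)$ such that $\Phi(t)/t$ tends to $0$ at $0$ and to $\infty$ at $\infty$. Its complementary function is $\Psi(t)=\sup_{x\ge0}(xt-\Phi(x))$.

We call $\Phi$ *regular* if it extends real-analytically to a neighborhood of $[0,\infty)$ and $\Phi''>0$ on $[0,\infty)$. Then $\phi=\Phi'$ and $\psi=\Psi'$ are inverse to each other, and $\Psi$ is also regular. Examples are
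$$e^t-t-1,\qquad e^{t^2}-1,\qquad (1+t)\log(1+t)-t,$$
and the *quadratic* functions $ct^2$. We extend $\Phi,\Psi$ evenly to $\mathbb R$, so $\phi,\psi$ are odd and $C^1$. Taylor series at $0$ always refer to the right-hand side of $0$.

**Generalized Sobolev IPM.** Let $\|u\|_{L_\Psi}=\inf\{a>0:\int_{\mathbb G}\Psi(u/a)\le1\}$ be the Luxemburg norm. Following [12], define
$$\|f\|=\|f\|_{L_\Psi}+\|f'\|_{L_\Psi},\qquad \mathcal{GS}^{\mathbb G}_\Phi(\mu,\nu)=\sup_{\|f\|\le1}\int f\,\mathrm d(\mu-\nu),\tag{1}$$
where the supremum is over critics.

**Related distances.** Three other distances arise by changing the norm in (1).

- GST uses $\|f'\|_{L_\Psi}$.
- GSI-M uses the Luxemburg norm of $f'$ for the measure $\hat w\lambda$. Here $\hat w(x)=1+\lambda(\Lambda(x))/\lambda(\mathbb G)$, and $\Lambda(x)$ is the set of points whose path to the root contains $x$.
- The Sobolev IPM $\mathcal S_p$, for $1\le p<\infty$, uses $(\int|f|^p+|f'|^p)^{1/p}$. This is equivalent to the norm in (1) with $\Psi(t)=t^p$, but not equal to it.

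## 3 Rigidity of the Generalized Sobolev IPM

**Definition 3.1 (Window).** A *window* is a closed segment $I=[o_0,o_1]$ of positive length in the interior of an edge. Two rooted trees *share* $I$ if a window in one has been identified isometrically with a window in the other. They are *isomorphic over $I$* if this identification extends to an isometry of the trees that sends root to root.

**Theorem 3.2 (Rigidity).** *Let $\mathbb G$ and $\tilde{\mathbb G}$ share a window $I$. Let $\Phi,\tilde\Phi$ be regular $N$-functions, with $\Phi$ not quadratic. Suppose that*
$$\mathcal{GS}^{\mathbb G}_\Phi(\mu,\nu)=\mathcal{GS}^{\tilde{\mathbb G}}_{\tilde\Phi}(\mu,\nu)$$
*for all finitely supported probability measures $\mu,\nu$ on $I$. Then $\Phi=\tilde\Phi$, and $\mathbb G$ and $\tilde{\mathbb G}$ are isomorphic over $I$.*

Neither the number of edges nor the position of the window needs to be known. Since the root is recovered, the condition $f(z_0)=0$ is a substantive part of the definition of GSI.

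**The response of a tree.** A *marked tree* $T$ is a finite metric tree with at least one edge and a base vertex $o$, in which each leaf other than $o$ is declared *free* or *pinned*. No vertex other than $o$ has degree two. The tree is *planted* if $o$ has degree one. Edges are oriented away from $o$, and we picture $o$ at the top.

Removing the interior of a window from $\mathbb G$ leaves two planted trees $T_0,T_1$, based at $o_0,o_1$. We pin $z_0$ and leave their other leaves free.

For $V\in\mathbb R$ and $s,t>0$, consider on the edges of $T$ the system
$$F'=-s\,\phi(h),\qquad h'=-t\,\psi(F).\tag{2}$$
We require that $F$ be continuous, with $F(o)=V$ and $F=0$ at pinned leaves. At every other vertex, the incoming value of $h$ must equal the sum of the outgoing values. In particular $h=0$ at free leaves. This problem has a unique solution (Lemma A.1).

**Definition 3.3 (Response).** The *response* $\theta_T(V,s,t)$ is the sum of the outgoing values of $h$ at $o$.

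**Theorem 3.4 (One vertex suffices).** *Let $\Phi$ be regular and not quadratic, and let $T,\tilde T$ be marked trees. If $\theta_T=\theta_{\tilde T}$ on a nonempty open subset of $\mathbb R\times(0,\infty)^2$, then there is an isometry from $T$ onto $\tilde T$ that preserves the base vertex and the marks.*

**Discussions.** In the linear problem, a vertex with $d$ outgoing edges reflects a wave with coefficient $(1-d)/(1+d)$. The response adds these reflections over different branches, and they can cancel. For example, one free leaf and two vertices with $d=3$ at the same depth contribute $1-\frac12-\frac12=0$. Their squares do not cancel.

Our proof shows that the nonlinear response contains all such power sums, with each reflection coefficient replaced by a series that encodes an entire subtree. The power sums separate the branches, and induction finishes the argument. To obtain them, we continue (2) to complex parameters and pass to a limit in which the nonlinearity survives only as an amplitude-dependent phase. This phase could vanish for an arbitrary pair of nonlinearities. For a complementary pair $\Phi,\Psi$, it vanishes for all parameters only in the quadratic case.

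The proofs for Theorems 3.2 and 3.4 are in §B.1 and §B.2.

**Related work.** The papers [10–13] regard the graph as given. Mémoli and Needham [15] study the recovery of metric trees from a different invariant, distance distributions, and prove generic uniqueness. The results closest to ours concern inverse boundary problems.

**• Relation with linear inverse problems on trees.** Belishev [3] recovers a metric tree from boundary spectral data. Avdonin and Kurasov [1] show that the response at all leaves but one suffices. Brown and Weikard [5] recover a potential on a known tree. Uniqueness from scalar spectral data, as in Gutkin and Smilansky [8], assumes rationally independent lengths. For arbitrary lengths, linear data at one vertex do not suffice, by an example of Benjamini, Kozma, Lovász, Romik and Tardos [4]. To our knowledge, Theorem 3.4 is the first result that recovers every finite metric tree from its response at one vertex.

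**• Relation with nonlinear problems.** The idea that nonlinearity can help in an inverse problem is due in particular to Kurylev, Lassas and Uhlmann [9]. A time-dependent semilinear wave equation on metric trees is treated in [2]. Our limit system is a complex form of the weakly nonlinear, long-distance regime studied by Gnutzmann and Waltner [7] for nonlinear Schrödinger equations on graphs. Lemma A.3 is a non-isochronicity statement, and its change of variables is classical in that subject [17].

## 4 Sharpness and Consequences

Both restrictions in Theorem 3.2, to non-quadratic functions and to trees, are necessary. The trees in the first proposition are those of [4, §5].

**Proposition 4.1 (Quadratic $N$-functions).** *There are two non-isometric rooted trees sharing a window on which their GSI agree for every quadratic $N$-function.*

Thus a regular $N$-function has the rigidity property if and only if it is not quadratic.

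**Proposition 4.2 (Cycles).** *Suppose two pendant edges of $\mathbb G$ have equal length and a common endpoint, and neither contains the root or the window. For every $N$-function, gluing their leaves together does not change GSI on the window.*

Here critics on the glued graph are continuous, and absolutely continuous on each edge.

**Comparison with other IPM and transport distances.** Label the sides of the window so that $z_0\in T_0$.

**Proposition 4.3 (What the other distances see).** *For measures on $I$, GST does not depend on $T_0,T_1$. GSI-M depends on them only through $\lambda(T_0),\lambda(T_1)$. The Sobolev IPM $\mathcal S_p$ depends on each of them through one real number.*

For GSI, by contrast, one cannot do better than listing the edge lengths.

**Corollary 4.4 (No exact compression).** *Let $\Phi$ be regular and not quadratic. Fix $T_0$, $I$ and the combinatorial type of $T_1$, with $n$ edges. Suppose GSI on $I$ depends on the edge lengths of $T_1$ only through a continuous map $\Sigma:(0,\infty)^n\to\mathbb R^d$. Then $d\ge n$.*

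**Remark 4.5.** These results concern exact values. Suppose two trees agree within distance $D$ of $I$, including the root if it lies there. Multiplying critics by $(1-\operatorname{dist}(\cdot,I)/D)_+$ shows that their GSI on $I$ agree within a factor $1+1/D$. Distant branches therefore have a small effect, although that effect identifies them.

The proofs for this section are in §B.3.

## 5 Conclusion

For regular non-quadratic $N$-functions, the Orlicz–Sobolev IPM on any window is a complete invariant of the rooted tree, while its Musielak regularization retains two numbers. Our argument does not cover $N$-functions that fail to be regular at zero, such as $t^p$ with $p\ne2$ in (1). It also remains open to describe exactly which graphs with cycles are indistinguishable.

## References

[1] S. Avdonin and P. Kurasov. Inverse problems for quantum trees. *Inverse Problems and Imaging* 2, 2008.

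[2] S. Avdonin, M. Lassas, J. Lu, M. Nursultanov and L. Oksanen. An inverse problem for semilinear wave equations on metric tree graphs. arXiv:2603.26170, 2026.

[3] M. I. Belishev. Boundary spectral inverse problem on a class of graphs (trees) by the BC method. *Inverse Problems* 20, 2004.

[4] I. Benjamini, G. Kozma, L. Lovász, D. Romik and G. Tardos. Waiting for a bat to fly by (in polynomial time). *Combinatorics, Probability and Computing* 15, 2006.

[5] B. M. Brown and R. Weikard. A Borg–Levinson theorem for trees. *Proceedings of the Royal Society A* 461, 2005.

[6] I. M. Gessel. Lagrange inversion. *Journal of Combinatorial Theory, Series A* 144, 2016.

[7] S. Gnutzmann and D. Waltner. Stationary waves on nonlinear quantum graphs: General framework and canonical perturbation theory. *Physical Review E* 93, 2016.

[8] B. Gutkin and U. Smilansky. Can one hear the shape of a graph? *Journal of Physics A* 34, 2001.

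[9] Y. Kurylev, M. Lassas and G. Uhlmann. Inverse problems for Lorentzian manifolds and non-linear hyperbolic equations. *Inventiones Mathematicae* 212, 2018.

[10] T. Le, T. Nguyen and K. Fukumizu. Generalized Sobolev transport for probability measures on a graph. *ICML*, 2024.

[11] T. Le, T. Nguyen, H. Hino and K. Fukumizu. Scalable Sobolev IPM for probability measures on a graph. *ICML*, 2025.

[12] T. Le, T. Nguyen, H. Hino and K. Fukumizu. Orlicz–Sobolev with Musielak: An efficient regularization approach for graph-based IPM. arXiv:2510.25591, 2025.

[13] T. Le, T. Nguyen, D. Phung and V. A. Nguyen. Sobolev transport: A scalable metric for probability measures with graph metrics. *AISTATS*, 2022.

[14] D. G. Luenberger. *Optimization by Vector Space Methods*. Wiley, 1969.

[15] F. Mémoli and T. Needham. Distance distributions and inverse problems for metric measure spaces. arXiv:1810.09646, 2018.

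[16] A. Müller. Integral probability metrics and their generating classes of functions. *Advances in Applied Probability* 29, 1997.

[17] M. Urabe. Potential forces which yield periodic motions of a fixed period. *Journal of Mathematics and Mechanics* 10, 1961.

---

## Appendix A. Auxiliary Results

Throughout this appendix $\Phi$ is regular. The notation $[x^n]P$ denotes a coefficient of a series $P$. The results below are proved in §B.4–§B.10.

### A.1 The response and optimal critics

**Lemma A.1.** *Problem (2) has a unique solution. It depends continuously on $(V,s,t)$ in the uniform norm, and $F,h\ge0$ when $V\ge0$. The response is odd in $V$, has the sign of $V$, and is real-analytic on $(0,\infty)^3$. For every absolutely continuous $\eta$ vanishing at the pinned leaves,*
$$\int_T t\,\psi(F)\eta+\psi(F'/s)\eta'=\theta_T(V,s,t)\,\eta(o).\tag{3}$$
*Moreover, $F$ is the unique minimizer of $\int_T t\Psi(F)+s\Psi(F'/s)$ with the prescribed values at $o$ and at the pinned leaves.*

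For $g\in C(I)$, put
$$\mathcal N(g)=\inf\{\|f\|: f\text{ is a critic and }f-g\text{ is constant on }I\}.$$
Let $\chi(x)=x\psi(x)$. A *certificate* for a nonconstant piecewise linear $g$ is a tuple $(f,a,b,\alpha,\beta)$, with $f$ a critic and $a,b,\alpha,\beta>0$, that has the following properties. The function $f-g$ is constant on $I$. On each $T_i$, the function $F=f/a$ solves (2) with
$$V_i=f(o_i)/a,\qquad s=b/a,\qquad t=\alpha/\beta.$$
Finally, with $\theta_i=\theta_{T_i}(V_i,s,t)$,
$$\int_{\mathbb G}\Psi(f/a)=\int_{\mathbb G}\Psi(f'/b)=1,\tag{4}$$
$$\alpha\int_{\mathbb G}\chi(f/a)=\beta\int_{\mathbb G}\chi(f'/b)=1,\tag{5}$$
$$t\int_I\psi(f/a)+\theta_0+\theta_1=0.\tag{6}$$

**Lemma A.2.** *The function $\mathcal N$ and the values of GSI on finitely supported measures in $I$ determine each other. Every nonconstant piecewise linear $g$ has a certificate. For any certificate, $\mathcal N(g)=a+b$, and for every piecewise linear $\eta$ on $I$,*
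$$\frac{\mathrm d}{\mathrm d\epsilon}\mathcal N(g+\epsilon\eta)\Big|_{\epsilon=0}=L(\eta):=\alpha\int_I\psi(f/a)\eta+\beta\int_I\psi(g'/b)\eta'+\beta\sum_{i=0}^1\theta_i\eta(o_i).\tag{7}$$

### A.2 A limit system

Define analytic germs $A,B$ at $0$ by
$$\Phi(A(u))=u^2/2,\qquad \Psi(B(v))=v^2/2,\qquad A'(0),B'(0)>0.$$
We use the coordinates $\xi=v+u$ and $\zeta=v-u$. For $c>0$, write
$$J=A'(u)B'(cv)=\sum_{m,n\ge0}J_{mn}\xi^m\zeta^n,\qquad \bar J(y)=\sum_{n\ge0}J_{nn}y^n.$$
Since $\Phi''(0)\Psi''(0)=1$, we have $\bar J(0)=1$.

**Lemma A.3.** *If $\Phi$ is not quadratic, then $\bar J$ is nonconstant for some $c>0$.*

Fix an integer $r\ge1$. To each edge $e$ of a marked tree, of length $\ell_e$, assign unknowns $v_e^\pm,u_e^\pm$. The sign $+$ denotes the upper end. Put $y_e=\xi_e^-\zeta_e^-$. The *limit system* consists of the edge equations
$$\xi_e^+=\exp(\tau_e)\,\xi_e^-,\qquad \zeta_e^+=\exp(-\tau_e)\,\zeta_e^-,\tag{8}$$
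with $\tau_e=\ell_e(k+y_e^r)$, and the vertex conditions of (2) with $(v,u,X)$ in place of $(F,h,V)$.

There are four unknowns and four equations per edge. The linearization at zero is invertible whenever $\operatorname{Re}k>0$. Indeed, an element of its kernel gives a solution of $v''=k^2v$, with $v'=-ku$ and homogeneous vertex conditions. Integration by parts yields $k^{-1}\int|v'|^2+k\int|v|^2=0$, and taking real parts gives $v=0$.

The system therefore has a unique solution in power series in $X$ without constant term. This solution is odd in $X$. Define the power series $\rho_T(W,k)$ in $W$ by
$$\sum_{e\text{ at }o}u_e^+=X\rho_T(X^2,k).$$

**Lemma A.4.** *If $\Phi$ is not quadratic and $\theta_T=\theta_{\tilde T}$, then for some $r\ge1$ we have $\rho_T(\cdot,k)=\rho_{\tilde T}(\cdot,k)$ for all $k>0$.*

### A.3 Separating the branches

For a variable $x$, let $\mathcal R_x$ be the ring of formal sums $\sum_{\sigma\ge0}P_\sigma(x)z^\sigma$. Here the exponents are real, $P_\sigma\in\mathbb R[x]$, and only finitely many terms have $\sigma$ below any given bound. The *order* of a nonzero element is its least exponent. This ring is an integral domain, complete with respect to the order. We write $O(z^+)$ for an element of positive order, or zero. Elements of $\mathcal R_x$ can also be viewed as power series in $x$.

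A *signature* is a pair $(\ell,\Gamma)$ with $\ell>0$ and $\Gamma=\gamma+O(z^+)\in\mathcal R_y$, where $\gamma$ is a nonzero real number. It defines a power series $H_{\ell,\Gamma}(W)$ through
$$R(y)=z^\ell e^{-2\ell y^r}\Gamma(y),\qquad y=\frac{4WR(y)}{(1+R(y))^2},\qquad H_{\ell,\Gamma}=\frac{2R(y)}{1+R(y)}.\tag{9}$$

**Lemma A.5.** *Expanding its coefficients in powers of $z=e^{-2k}$ as $k\to\infty$ turns $\rho_T$ into an element $\deg(o)+O(z^+)$ of $\mathcal R_W$. It is the sum of the series of the planted branches at $o$.*

*If $T$ is planted and its first edge has length $\ell$, then $\rho_T=1-H_{\ell,\Gamma}$ for a signature $(\ell,\Gamma)$. The series $\Gamma$ determines whether this edge ends at a free leaf, a pinned leaf or a branching vertex. In the last case it also determines $\rho_S\in\mathcal R_W$, where $S$ is the marked tree below the edge.*

**Lemma A.6.** *Fix an integer $n_0$ and put $n=rK+n_0$. Let $q_1,\dots,q_M$ be rational functions. If $\sum_{i=1}^Mq_i(K)(1+i/n)^K$ decays exponentially as $K\to\infty$ through even integers, then every $q_i$ is zero.*

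**Theorem A.7 (Independence).** *The series $H_{\ell,\Gamma}$ belonging to distinct signatures are linearly independent over $\mathbb R$.*

## Appendix B. Proofs

### B.1 Proof for Theorem 3.2

By Lemma A.2, the two trees have the same function $\mathcal N$.

**Step 1: the $N$-function.** Fix $0<\epsilon<\lambda(I)$. Let $g_n$ have $n$ equal triangular teeth of slopes $\pm1$ on a subinterval of length $\epsilon$, and vanish elsewhere. Then
$$\frac1{\Psi^{-1}(1/\epsilon)}\le\mathcal N(g_n)\le\frac1{\Psi^{-1}(1/\epsilon)}+\|g_n\|_{L_\Psi}.$$
The last term tends to zero, and the same bounds hold for $\tilde\Psi$. Thus $\Psi=\tilde\Psi$ on a half-line. By analyticity they agree everywhere, so $\Phi=\tilde\Phi$.

**Step 2: certificates agree.** Let $g$ be piecewise linear and not affine. Take any certificate for $g$ on each tree, marking the second with tildes. By (7), $L=\tilde L$. These functionals are measures on $I$. The absolutely continuous part of $L$ has density $\alpha\psi(f/a)$, and its remaining part consists of atoms at the endpoints and the kinks of $g$. Hence
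$$\alpha\psi(f/a)=\tilde\alpha\psi(\tilde f/\tilde a)\quad\text{on }I.$$

The function $f$ takes both signs on $I$. This follows from (6), because $f$ is nonconstant there and $\theta_i$ has the sign of $f(o_i)$. So $f$ and $\tilde f$ have a common zero. Since they differ by a constant on $I$, they are equal there. It follows that $\alpha\psi(x/a)=\tilde\alpha\psi(x/\tilde a)$ for small $x>0$.

Write $\psi(x)=\sum_{n\ge1}\psi_nx^n$. We have $\psi_1\neq0$, and $\psi_n\ne0$ for some $n\ge2$ because $\Phi$ is not quadratic. Comparing these two coefficients gives $a=\tilde a$ and $\alpha=\tilde\alpha$. Next, $a+b=\mathcal N(g)$ gives $b=\tilde b$. The atom at a kink gives $\beta=\tilde\beta$. The atoms at the endpoints now give
$$\theta_{T_i}(V_i,s,t)=\theta_{\tilde T_i}(V_i,s,t),\qquad i=0,1.\tag{10}$$

**Step 3: the parameters fill an open set.** Fix one such $g$ and a certificate on $\mathbb G$. After scaling, assume $a=1$. Let $P^0$ be its parameter vector $(V_0,V_1,s,t)$.

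Take $P$ near $P^0$ and a piecewise linear $\eta$ on $I$ that vanishes at both endpoints. Define a critic $u$ as follows. On $T_0,T_1$ it solves (2) with parameters $P$. On $I$ it is $f+\eta$, plus the affine function that makes $u$ continuous. Consider the four equations
$$\begin{gathered}\int_{\mathbb G}\Psi(u)=1,\qquad \int_{\mathbb G}\Psi(u'/s)=1,\\ t\int_{\mathbb G}\chi(u)-\int_{\mathbb G}\chi(u'/s)=0,\qquad t\int_I\psi(u)+\sum_i\theta_{T_i}(V_i,s,t)=0.\end{gathered}\tag{11}$$
They hold at $(P,\eta)=(P^0,0)$. Whenever they hold, $(u,1,s,t\beta,\beta)$ with $\beta=1/\int\chi(u'/s)$ is a certificate for $u|_I$ with parameters $P$.

At $(P^0,0)$, the derivatives of the four left-hand sides with respect to $\eta$ are measures on the interior of $I$. Their absolutely continuous parts have densities
$$\psi(f),\qquad 0,\qquad t\chi'(f),\qquad t\psi'(f).$$
Suppose a linear combination of these measures, with coefficients $c_1,\dots,c_4$, vanishes. Then
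$$c_1\psi(x)+c_3t\chi'(x)+c_4t\psi'(x)=0$$
for $x$ near zero. Setting $x=0$ gives $c_4=0$. The coefficient of $x^n$ is then $\psi_n(c_1+(n+1)tc_3)$. Two of the $\psi_n$ are nonzero, so $c_1=c_3=0$. The second measure has a nonzero atom at a kink, so $c_2=0$.

The four derivatives are therefore independent. We can restrict $\eta$ to a four-dimensional space on which the Jacobian of (11) is invertible. The equations and this Jacobian are continuous in $(P,\eta)$ by Lemma A.1. The implicit function theorem solves (11) for every $P$ near $P^0$, with $\eta\to0$ as $P\to P^0$. For such $P$, the function $u|_I$ is still not affine.

By Step 2, (10) holds on an open set of parameters. Theorem 3.4 gives isometries $T_i\to\tilde T_i$ that preserve bases and marks. Together with the identity on $I$, they form the required isomorphism. ∎

### B.2 Proof for Theorem 3.4

Oddness and analyticity give $\theta_T=\theta_{\tilde T}$ everywhere. By Lemmas A.4 and A.5, $\rho_T=\rho_{\tilde T}$ in $\mathcal R_W$ for some $r$. We show by induction on the number of edges that this equality forces $T$ and $\tilde T$ to be isomorphic.

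The terms of order zero show that the base vertices have the same degree. Hence the sums of $H_{\ell,\Gamma}$ over the branches of the two trees are equal. By Theorem A.7, the branches can be paired so that paired branches have the same signature.

By Lemma A.5, paired branches have first edges of the same length and with the same type of lower endpoint. If that endpoint is a branching vertex, the trees below it have the same series $\rho$, so they are isomorphic by induction. ∎

### B.3 Proofs for the results in §4

**Proposition 4.1.** Both trees start with a unit edge $[z_0,o]$ containing the window. In the first, attach three segments of length $3$ at $o$. In the second, attach one unit edge and two claws at $o$. A claw is a unit edge followed by three pendant unit edges. The trees have $4$ and $8$ leaves, so they are not isometric.

For quadratic $\Psi$, the norm $\|f\|$ is a fixed multiple of
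$$\inf_{a,b>0}\Big(a+b+\frac1a\int f^2+\frac1b\int f'^2\Big).$$
It is therefore enough to compare, for each $k>0$, the minima of $\int(f'^2+k^2f^2)$ below $o$ subject to $f(o)=1$. Solve $f''=k^2f$ and put $x=\tanh k$. After division by $k$, the minima for a unit edge, a claw and a segment of length $3$ are respectively
$$x,\qquad \frac{4x}{1+3x^2},\qquad \frac{3x+x^3}{1+3x^2}.$$
The first plus twice the second equals three times the third. Thus both trees have the same $\mathcal N$, and Lemma A.2 applies. ∎

**Proposition 4.2.** A critic on the glued graph gives a critic on the tree with the same norm. Conversely, average a critic on the tree with its image under the exchange of the two edges. This does not increase its norm or change it on $I$, and the result is a critic on the glued graph. ∎

**Proposition 4.3.** The objective in (1) depends only on $f'|_I$. For GST and GSI-M we may therefore take $f'=0$ outside $I$. On $I$, we have $\lambda(\Lambda(x))=\lambda(T_1)+\operatorname{dist}(x,o_1)$, which proves the first two claims. By homogeneity, the infimum of $\int_{T_i}(|f|^p+|f'|^p)$ with $f(o_i)$ prescribed has the form $C_i|f(o_i)|^p$. This proves the third. ∎

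**Corollary 4.4.** Distinct points of the open set $\{0<\ell_1<\dots<\ell_n\}$ give non-isometric trees $T_1$. By Theorem 3.2, $\Sigma$ is injective on this set. Invariance of domain gives $d\ge n$. ∎

### B.4 Proof for Lemma A.1

We construct a nonnegative solution for $V\ge0$ by induction on the number of edges. We show at the same time that it is continuous in the parameters and zero at $V=0$, and that $\theta_T$ is analytic up to $V=0$ with $\partial_V\theta_T>0$. The branches at $o$ decouple, so assume that $T$ is planted, with first edge of length $\ell$.

At the lower end of this edge, prescribe
$$(F,h)=(x,0),\qquad (0,x),\qquad\text{or}\qquad (x,\theta_S(x,s,t)),\qquad x\ge0,$$
according as that end is free, pinned, or the base of a subtree $S$. Integrate upward:
$$\dot F=s\phi(h),\qquad \dot h=t\psi(F).$$
Solutions are nonnegative and increase with time and with their initial data. Those that survive until time $\ell$ therefore correspond to an interval $x\in[0,x^*)$. Since $\phi',\psi'>0$, the variational equation gives $\partial_xF(\ell)>0$ and $\partial_xh(\ell)>0$.

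We claim that $F(\ell)\to\infty$ as $x\uparrow x^*$. If $x^*=\infty$, use $F(\ell)\ge x$, or $F(\ell)\ge s\ell\phi(x)$ in the pinned case. If $x^*<\infty$ and $F(\ell)$ stayed bounded, then $h\le h(0)+t\ell\psi(F(\ell))$ would stay bounded too. The solution for $x^*$ would then survive until time $\ell$, a contradiction.

Thus $x\mapsto F(\ell)$ is an analytic diffeomorphism onto $[0,\infty)$. The analytic implicit function theorem completes the induction. For $V<0$, change the signs of $F$ and $h$.

For any solution, the integrand in (3) equals $-(h\eta)'$, so the vertex conditions give (3). By (3) and strict convexity, $F$ is the unique minimizer of the stated functional. This also proves uniqueness of the solution. ∎

### B.5 Proof for Lemma A.2

**Duality.** The derivatives of critics with $\|f\|\le1$ are uniformly integrable. Every sequence of such critics thus has a subsequence that converges uniformly, with derivatives converging weakly in $L^1$. The Luxemburg norm is convex and lower semicontinuous on $L^1$, so the limit also satisfies $\|f\|\le1$.

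The unit ball is therefore compact in $C(\mathbb G)$, and the infimum defining $\mathcal N$ is attained whenever it is finite. The image of this ball in $C(I)/\mathbb R$ is compact, convex and symmetric. Its gauge is $\mathcal N$, and its support function at $\mu-\nu$ is $\mathcal{GS}^{\mathbb G}_\Phi(\mu,\nu)$. By the bipolar theorem these determine each other. Equicontinuity makes GSI weakly continuous, so finitely supported measures suffice.

**Existence of a certificate.** Let $f$ attain $\mathcal N(g)$, and put $a=\|f\|_{L_\Psi}>0$ and $b=\|f'\|_{L_\Psi}>0$. The triple $(f,a,b)$ minimizes $a+b$ under the jointly convex constraints
$$a\int\Psi(f/a)\le a,\qquad b\int\Psi(f'/b)\le b.$$
The domain consists of triples with $a,b>0$, finite integrals, and $f$ a critic such that $f-g$ is constant on $I$. Both constraints are strict for large $a,b$. The Lagrange multiplier theorem for convex programs [14, §8.3] gives $\alpha,\beta\ge0$ such that our triple minimizes
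$$(1-\alpha)a+(1-\beta)b+\alpha a\int\Psi(f/a)+\beta b\int\Psi(f'/b)\tag{12}$$
over this domain, and each constraint with a positive multiplier is an equality.

If $\alpha=0$, decreasing $a$ would lower (12). If $\beta=0$, we could lower it by halving $b$ and replacing $f$ with a uniformly close piecewise linear competitor. Hence $\alpha,\beta>0$, and (4) holds.

Minimizing (12) on $T_i$ and using Lemma A.1 shows that $f/a$ solves (2) there. In particular $f'$ is bounded. Differentiating (12) in $a$ and $b$ now gives (5). Differentiating in the direction of a Lipschitz critic equal to $1$ on $I$, and using (3), gives (6).

**The derivative.** Take any certificate. By (3), every critic $u$ satisfies
$$L(u|_I)=\alpha\int_{\mathbb G}\psi(f/a)u+\beta\int_{\mathbb G}\psi(f'/b)u'.$$
If $\int\Psi(w)\le1$, convexity and (4) give $\int\psi(f/a)(w-f/a)\le0$. By (5), this says $\alpha\int\psi(f/a)w\le1$. The same argument applies to the second term. Hence $L(u|_I)\le\|u\|$, while $L(f|_I)=a+b=\|f\|$.

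By (6), $L$ vanishes on constants. Thus $L\le\mathcal N$ and $L(g)=\mathcal N(g)=a+b$. Extend $\eta$ to a Lipschitz critic $\bar\eta$. Then
$$L(g+\epsilon\eta)\le\mathcal N(g+\epsilon\eta)\le\|f+\epsilon\bar\eta\|,$$
with equality at $\epsilon=0$. The right-hand side is differentiable there, by the implicit function theorem applied to (4), since all the functions involved are bounded. This proves (7). ∎

### B.6 Proof for Lemma A.3

Write $A'(u)=\sum A_nu^n$ and $B'(v)=\sum B_nv^n$. The coefficient $J_{nn}$ is a polynomial in $c$. Its constant coefficient is a nonzero multiple of $A_{2n}$, and its coefficient of $c^{2n}$ is a nonzero multiple of $B_{2n}$. It suffices to find $n\ge1$ for which $A_{2n}$ and $B_{2n}$ are not both zero.

Rescaling the argument of $\Phi$ multiplies $A$ and $B$ by constants. We may therefore assume that
$$\Phi(x)=x^2/2+P(x),\qquad P(x)=\sum_{j\ge m}P_jx^j,\qquad m\ge3,\quad P_m\ne0.$$
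Changing variables in the residue of $A'(u)u^{-2n-1}\,\mathrm du$ gives
$$A_{2n}=[x^{2n}]\big(1+2P(x)/x^2\big)^{-n-1/2}.$$
For $n=m-2$, only the linear and quadratic terms of the binomial series contribute, and
$$A_{2m-4}=(2m-3)\Big(\frac{2m-1}2P_m^2-P_{2m-2}\Big).\tag{13}$$

Inverting $\phi(x)=x+P'(x)$ and integrating gives
$$\Psi(x)=x^2/2-P(x)+\tfrac12P'(x)^2+O(x^{3m-4}).$$
So $B_{2m-4}$ is given by (13) with $P_m$ replaced by $-P_m$ and $P_{2m-2}$ replaced by $\frac{m^2}2P_m^2-P_{2m-2}$. Adding the two formulas,
$$A_{2m-4}+B_{2m-4}=-\frac{2m-3}2\,(m^2-4m+2)\,P_m^2.$$
The roots of $m^2-4m+2$ are $2\pm\sqrt2$, so this is nonzero. ∎

### B.7 Proof for Lemma A.4

By Lemma A.3, choose $c>0$ such that $\bar J(y)=1+\kappa y^r+O(y^{r+1})$ with $\kappa\ne0$. Put $s=kc$ and $t=k/c$.

**An exact finite system.** Let $k>0$, and let $V=B(cX)$ with $X>0$ small. The solution of (2) is small and nonnegative, so we may write $h=A(u)$ and $F=B(cv)$. We have $\phi(h)A'(u)=u$ and $\psi(F)B'(cv)=cv$. Going upward along an edge, (2) becomes
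$$\dot\xi=k\xi/J,\qquad \dot\zeta=-k\zeta/J.$$
Hence $y=\xi\zeta$ is constant on the edge, and (8) holds with $\tau_e=\int_e k/J$.

The series $Q=\sum_{m\ne n}J_{mn}\xi^m\zeta^n/(m-n)$ converges near zero and satisfies
$$\xi\,\partial_\xi Q-\zeta\,\partial_\zeta Q=J-\bar J(\xi\zeta).$$
Integrating this identity in the time $\tau$, where $\dot\tau=k/J$, gives
$$\tau_e=\frac{k\ell_e-Q(\xi_e^+,\zeta_e^+)+Q(\xi_e^-,\zeta_e^-)}{\bar J(y_e)}.\tag{14}$$
The endpoint values thus solve (8) with (14), together with the vertex conditions of (2) for $(v,A(u),X)$.

This system is holomorphic in $k$ and in the unknowns near zero. Up to the factor $A'(0)$ in the vertex conditions, its linearization is that of the limit system. For $\operatorname{Re}k>0$, it therefore has a unique small solution, which is a power series in $X$. Each coefficient of this solution is a polynomial in finitely many Taylor coefficients of the system and in the entries of the inverse linearization. In particular, it is holomorphic in $k$.

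For $k>0$ and small $X>0$, the output $\sum_{e\text{ at }o}A(u_e^+)$ equals $\theta_T(B(cX),kc,k/c)$. The output series of $T$ and $\tilde T$ agree for $k>0$, and hence for all $k$ with $\operatorname{Re}k>0$.

**The limit.** Fix $k>0$. By simultaneous Diophantine approximation, there are real numbers $\omega_n\to\infty$ with $\exp(\sqrt{-1}\,\omega_n\ell_e)\to1$ for every edge of both trees. Put $k_n=k+\sqrt{-1}\,\omega_n$, and choose $\delta_n\in\mathbb C$ with
$$-\kappa k_n\delta_n^{2r}=1.$$
Then $\delta_n\to0$. In the system with parameter $k_n$, replace $X$ and each unknown by $\delta_n$ times itself. Divide the equations and the output by $\delta_n$. Uniformly on bounded sets, $A(\delta_nu)/\delta_n\to A'(0)u$, and (14) becomes
$$\tau_e=\sqrt{-1}\,\omega_n\ell_e+\ell_e(k+y_e^r)+O(|\delta_n|).$$
The rescaled systems thus converge locally uniformly to the limit system, whose linearization is invertible. Their output series converge coefficientwise to $A'(0)X\rho_T(X^2,k)$. The same holds for $\tilde T$, so $\rho_T=\rho_{\tilde T}$. ∎

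### B.8 Proof for Lemma A.5

The branches at $o$ decouple, which gives additivity. We argue by induction on the number of edges, and may assume that $T$ is planted. We omit the subscript of its first edge.

We first find $\Gamma$ with $\zeta^-=\Gamma(y)\xi^-$. At a free leaf $u^-=0$, so $\Gamma=1$. At a pinned leaf $v^-=0$, so $\Gamma=-1$. Otherwise, let $S$ be the tree below the edge. Its base has degree $d\ge2$. With $w=(v^-)^2$, we have
$$u^-=v^-\rho_S(w),\qquad y=w\big(1-\rho_S(w)^2\big).$$
Since $\rho_S=d+O(z^+)$ and $d^2\ne1$, the second equation is solved by iteration in the complete ring $\mathcal R_y$. This gives $w=w(y)\in y\mathcal R_y$ and
$$\Gamma(y)=\frac{1-\rho_S(w(y))}{1+\rho_S(w(y))}=\frac{1-d}{1+d}+O(z^+).$$

The leading constant of $\Gamma$ is thus $1$, or $-1$, or a number in $(-1,0)$, which distinguishes the three cases. In the third case, $\Gamma$ determines $\rho_S(w(y))$. It then determines $w(y)=y/(1-\rho_S(w(y))^2)$, and hence $\rho_S$.

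By (8), $\zeta^+=R(y)\xi^+$ with $R$ as in (9). Also $\xi^+=X(1+\rho_T)$, $\zeta^+=X(1-\rho_T)$ and $y=\xi^+\zeta^+$. These identities give (9), with $W=X^2$ and $H_{\ell,\Gamma}=1-\rho_T$. The middle equation of (9) is solved by iteration in $z^\ell W\mathcal R_W$. Hence $\rho_T=1+O(z^+)$ belongs to $\mathcal R_W$.

Finally, these formal calculations agree with the expansions for large $k$. Each coefficient in $W$ or $y$ is obtained from the quantities $z^{\ell_e}$ by finitely many ring operations and divisions by expressions with nonzero limit at $z=0$. It is therefore a convergent power series in the $z^{\ell_e}$. Its expansion in powers of $z$ is uniquely determined by its values for large $k$. ∎

### B.9 Proof for Lemma A.6

Put $x=1/n$, so that $K=(1-n_0x)/(rx)$. Then $(1+i/n)^K=E_i(x)$, where
$$E_i(x)=\exp\Big(\frac{1-n_0x}{rx}\log(1+ix)\Big),\qquad i=1,\dots,M.$$
The function $E_i$ is holomorphic and nonzero on $|x|<1/i$. The sum $\sum_iq_iE_i$ is meromorphic at $x=0$ and decays faster than every power of $x$ along a sequence. So it is identically zero.

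Suppose some $q_i$ is nonzero, and take the largest such $i$. Solving for $E_i$ extends it meromorphically to a neighborhood of $-1/i$. Its logarithmic derivative then extends as well. But this derivative is a rational function minus $\log(1+ix)/(rx^2)$, which has a branch point at $-1/i$. This is a contradiction. ∎

### B.10 Proof for Theorem A.7

Suppose that $\sum_j\kappa_jH_{\ell_j,\Gamma_j}=0$ is a nonempty finite sum, with distinct signatures and all $\kappa_j\ne0$. Let $\gamma_j$ be the leading constant of $\Gamma_j$, and define $R_j$ by (9).

**Step 1: the coefficients in $W$.** Lagrange inversion [6] states that if $y=W\varphi(y)$, then
$$[W^n]G(y)=\frac1n[y^{n-1}]G'(y)\varphi(y)^n\qquad(n\ge1).$$
Applied to (9), it gives
$$[W^n]H_{\ell,\Gamma}=\frac{2\cdot4^n}n[y^{n-1}]\frac{R'R^n}{(1+R)^{2n+2}}=2\cdot4^n\sum_{i\ge1}c_i(n)\,[y^n]R^{n+i},$$
where
$$c_i(n)=\frac{(-1)^{i-1}}{n+i}\binom{2n+i}{i-1}.$$
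The sum converges formally because $R$ has positive order in $z$. Each $c_i$ is a nonzero rational function of $n$. Our assumption becomes
$$\sum_j\kappa_j\sum_{i\ge1}c_i(n)\,[y^n]R_j^{n+i}=0\qquad(n\ge1).\tag{15}$$

**Step 2: the dominant signatures.** Put
$$\ell=\min_j\ell_j,\qquad \gamma=\max\{|\gamma_j|:\ell_j=\ell\},\qquad \mathcal J=\{j:\ell_j=\ell,\ |\gamma_j|=\gamma\}.$$
Since $\Gamma_j/\gamma_j=1+O(z^+)$, the binomial theorem gives
$$(\Gamma_j/\gamma_j)^m=\sum_{\sigma\ge0}P_{j,\sigma}(m,y)z^\sigma,$$
where each $P_{j,\sigma}$ is a polynomial in both $m$ and $y$. For an integer $p$, of which only the parity matters, define
$$S^p_\sigma=\sum_{j\in\mathcal J}\kappa_j(\gamma_j/\gamma)^pP_{j,\sigma}.$$
We will show that all these polynomials vanish.

Fix $n_0\in\{0,\dots,r-1\}$ and write $n=rK+n_0$. For any polynomial $P(m,y)$, expanding the exponential gives
$$[y^n]\Big(P(m,y)e^{-2\ell my^r}\Big)=\frac{(-2\ell m)^K}{K!}\,\widehat P(m,K),$$
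where
$$\widehat P(m,K)=\sum_{l\ge0}\big([y^{n_0+rl}]P(m,y)\big)\frac{K(K-1)\cdots(K-l+1)}{(-2\ell m)^l}.\tag{16}$$
This is a polynomial in $m$, $1/m$ and $K$.

Fix $\sigma>0$ and take the coefficient of $z^{\ell n+\sigma}$ in (15). The order of $R_j^{n+i}$ in $z$ is $\ell_j(n+i)$. For large $n$, only terms with $\ell_j=\ell$ and $i\le\sigma/\ell$ contribute. Therefore
$$\sum_{j:\,\ell_j=\ell}\kappa_j\sum_{1\le i\le\sigma/\ell}c_i(n)\,\gamma_j^{n+i}\,\frac{(-2\ell(n+i))^K}{K!}\,\widehat P_{j,\sigma-i\ell}(n+i,K)=0.$$
Divide by $\gamma^n(-2\ell n)^K/K!$, and let $K\to\infty$ through even integers. The terms with $j\notin\mathcal J$ decay exponentially, and $n$ has the parity of $n_0$. Hence
$$\sum_{1\le i\le\sigma/\ell}c_i(n)\,\gamma^i\,\widehat S^{\,n_0+i}_{\sigma-i\ell}(n+i,K)\,(1+i/n)^K$$
decays exponentially. By Lemma A.6, each of its rational coefficients vanishes. Since $\sigma$ was arbitrary,
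$$\widehat S^{\,n_0+i}_{\sigma}(rK+n_0+i,K)=0$$
identically in $K$, for every $\sigma\ge0$ and $i\ge1$.

Thus, for each parity $p$, the function $\widehat S^{\,p}_\sigma(m,K)$ vanishes on infinitely many parallel lines. It is therefore identically zero. The falling factorials in (16) are linearly independent, so $[y^{n_0+rl}]S^p_\sigma=0$ for every $l$. As $n_0$ was arbitrary, $S^p_\sigma=0$.

**Step 3: power sums.** For every integer $m\ge0$, we now have
$$\sum_{j\in\mathcal J}\kappa_j\Gamma_j^m=\gamma^m\sum_\sigma S^m_\sigma(m,y)z^\sigma=0.$$
The $\Gamma_j$ with $j\in\mathcal J$ are distinct elements of the integral domain $\mathcal R_y$, so their Vandermonde determinant is nonzero. It follows that $\kappa_j=0$ for every $j\in\mathcal J$. Since $\mathcal J$ is nonempty, this is a contradiction. ∎
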